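\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}

\title{Community Recovery in Autoregressive Hypergraphs:\\ An Elementary Proof}
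\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the autoregressive hypergraph model of Zhu and Yao, communities are found by spectral clustering with a Laplacian built from estimated transition probabilities. Their main theorem bounds the error of this Laplacian and of its leading eigenvectors. We give a short proof in which the only concentration result quoted is Azuma's inequality. One identity controls both the bias and the fluctuation of each estimator. After a multiple of the degree matrix is subtracted from the similarity matrix, one union bound over a net controls the whole Laplacian. The argument needs no mixing theory, covariance calculation or matrix Bernstein inequality. It also removes the factor $\sqrt{\log p}$ from the rate, where $p$ is the number of nodes, and is valid for all sample sizes and without stationarity. We correct the printed formula for the eigen-gap bound, and deduce exact community recovery.
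\end{abstract}

\noindent\textbf{MOS subject classification:} 62M10, 05C65, 62H30

\section{Introduction}

Many relational data sets record groups that form and dissolve over time, such as the participants in a conversation or the recipients of an email. A sequence of hypergraphs on a fixed set of nodes is a natural description of such data. Inference must then cope with two kinds of dependence: successive snapshots are correlated, and each hyperedge contributes to several entries of the matrix used for clustering.

For a single hypergraph, \citet{GD17} proved the consistency of spectral clustering with the Laplacian of \citet{ZHS06}. For a sequence of graphs, \citet{JLY23} introduced a first-order autoregressive (AR(1)) model and clustered the nodes by their transition probabilities. Their model has since been developed for multilayer networks \citep{WXY26} and for anomaly detection \citep{Zhu26}.

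\citet{ZY25} joined these two lines of work. Their Theorem 1 bounds the error of the estimated Laplacian of an AR(1) hypergraph and of its leading eigenvectors. It yields exact recovery (their Theorem 2), on which their later results on block parameters and change points rest. The proof, which is the only one we know, has two stages. For a single hyperedge it uses an $\alpha$-mixing bound, the Bernstein inequality of \citet{MPR09}, two exact covariance calculations and a series expansion of the bias. It then applies the matrix Bernstein inequality to the similarity matrix and a scalar Bernstein inequality to the degrees, each in two regimes.

In this paper, we replace each stage by one observation.

\begin{itemize}
\item Summing the autoregressive equation over time gives an identity, \eqref{eq:key} below, which links the estimation error to two martingales. Its absolute value shows that the error is sub-Gaussian. Its expectation shows that the bias is $O(1/n)$, where $n$ is the number of observed transitions.

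\item With $p$ nodes and hyperedges of size at most $K$, a diagonal entry of the similarity matrix $\bA$ involves of order $p^{K-1}$ hyperedges, and any other entry at most $p^{K-2}$. Subtracting $\bD/K$, where $\bD$ is the degree matrix, removes this imbalance and only shifts the Laplacian by a multiple of the identity. The textbook net argument then bounds the error in $\bA-\bD/K$. The degrees need no separate probabilistic argument, since they are proportional to the row sums of that matrix.
\end{itemize}

We obtain Theorems 1 and 2 of \citet{ZY25} with fewer assumptions, a sharper rate and a smaller failure probability. One qualification is necessary: their displayed formula for the eigen-gap bound $\delta$ is not in general a lower bound for the gap. We prove the results for every valid lower bound, give a corrected formula, and show that a correction is unavoidable (Remark \ref{rem:delta}).

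Several ingredients have precedents. Bounding the bias of a ratio by clearing its denominator goes back to \citet{HR54}. For finite Markov chains, \citet[Lemmas B.1 and B.2]{DO26} established the $O(1/n)$ bias and sub-Gaussian tails of estimated transition probabilities, using martingales and a concentration inequality based on mixing times. Proposition \ref{prop:edge} is a two-state result of that kind with a direct proof. Nets were applied to hypergraph similarity matrices with zero diagonal by \citet{ALS18}. Our normalisation step adapts the arguments for graphs of \citet[Section 4]{LLV17} and \citet{DLS21}. The eigen-gap calculation follows \citet{GD17} and \citet{ZY25}, and the $k$-means step is standard \citep{LR15}.

Section 2 recalls the process and gives the bound for one hyperedge. Section 3 states the results on spectral clustering and compares them with the original ones. The proofs are in the Appendix and use no result from \citet{ZY25}.

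\section{AR(1) Hypergraph process}

\subsection{Model}

Fix integers $2\le K\le p$. Let $\cE$ consist of the subsets $\xi$ of $[p]=\{1,\ldots,p\}$ with $2\le|\xi|\le K$. The variable $X_\xi^t\in\{0,1\}$ records whether hyperedge $\xi$ is present at time $t$.

\begin{definition}[\citealp{ZY25}]
In a homogeneous AR(1) hypergraph process, the sequences $\{X_\xi^t,\,t\ge0\}$, $\xi\in\cE$, are independent Markov chains with
\[
P(X_\xi^t=1\mid X_\xi^{t-1}=0)=\alpha_\xi,\qquad
P(X_\xi^t=0\mid X_\xi^{t-1}=1)=\beta_\xi .
\]
\end{definition}

The distribution of each $X_\xi^0$ is arbitrary. We use only the first regularity condition of \citet{ZY25}.

\medskip
C1. For a constant $l>0$ and every $\xi\in\cE$, $\min(\alpha_\xi,\beta_\xi)\ge l$ and $\alpha_\xi+\beta_\xi\le1$.

\subsection{Estimation}

From the observations at times $0,\ldots,n$, the conditional maximum likelihood estimators are
\[
\widehat\alpha_\xi=\frac{\sum_{t=1}^nX_\xi^t(1-X_\xi^{t-1})}{\sum_{t=1}^n(1-X_\xi^{t-1})},\qquad
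\widehat\beta_\xi=\frac{\sum_{t=1}^n(1-X_\xi^t)X_\xi^{t-1}}{\sum_{t=1}^nX_\xi^{t-1}},
\]
with $0/0=1$. Both lie in $[0,1]$. The next proposition contains everything we need about the temporal dependence.

\begin{proposition}\label{prop:edge}
Let C1 hold and put $b=360/l^2$. For all $n\ge1$, $\xi\in\cE$ and $u\in\mathbb{R}$,
\[
|E\widehat\alpha_\xi-\alpha_\xi|\le b/n,\qquad
E\exp\{u(\widehat\alpha_\xi-E\widehat\alpha_\xi)\}\le\exp(bu^2/n).
\]
The same bounds hold with $\widehat\beta_\xi,\beta_\xi$ in place of $\widehat\alpha_\xi,\alpha_\xi$.
\end{proposition}

\section{AR(1) Hypergraph Stochastic Blockmodel}

\subsection{Model and Laplacian}

Let $\psi:[p]\to[q]$ divide the nodes into $q<p$ non-empty communities, with sizes $s_1,\ldots,s_q$ and largest size $s_{\max}$. Let $\bZ$ be the $p\times q$ matrix with entries $I\{\psi(i)=c\}$. Its column space $\cS$ consists of the vectors that are constant on each community.

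\begin{definition}
The process is a blockmodel if $(\alpha_\xi,\beta_\xi)$ depends on $\xi$ only through the multiset of labels $\{\psi(i):i\in\xi\}$.
\end{definition}

Write $a_\xi\in\{0,1\}^p$ for the indicator vector of $\xi$. For real weights $w=(w_\xi)_{\xi\in\cE}$, put
\[
\bA(w)=\sum_{\xi\in\cE}\frac{w_\xi}{|\xi|}a_\xi a_\xi^\top,\qquad
d_i(w)=\sum_{\xi\ni i}w_\xi,\qquad
\bD(w)=\diag\{d_1(w),\ldots,d_p(w)\}.
\]
Thus $d_i(w)$ is the $i$th row sum of $\bA(w)$. For non-negative weights, define
\[
\bL(w)=\bI-\bD(w)^{-1/2}\bA(w)\bD(w)^{-1/2},
\]
with the convention $0^{-1/2}=0$. The Cauchy--Schwarz inequality gives $0\le x^\top\bA(w)x\le x^\top\bD(w)x$ for all $x$, so the eigenvalues of $\bL(w)$ lie in $[0,1]$.

Let $w_1=(\alpha_\xi)$ and $w_2=(1-\beta_\xi)$, with estimates $\widehat w_1=(\widehat\alpha_\xi)$ and $\widehat w_2=(1-\widehat\beta_\xi)$. The Laplacian of \citet{ZY25} and its estimator are
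\[
\bL=\bL(w_1)+\bL(w_2),\qquad \widehat\bL=\bL(\widehat w_1)+\bL(\widehat w_2).
\]
Denote their eigenvalues by $\lambda_1\le\cdots\le\lambda_p$ and $\widehat\lambda_1\le\cdots\le\widehat\lambda_p$. The columns of the $p\times q$ matrices $\bG_q$ and $\widehat\bG_q$ are orthonormal eigenvectors for the first $q$ of them.

In a blockmodel, permuting the nodes within a community leaves $w_k$ unchanged. Hence $d_i(w_k)$ depends only on $\psi(i)$, and
\[
\bA(w_k)=\bZ\bOm_k\bZ^\top-\mathbf{J}_k,\qquad k=1,2,
\]
where $\bOm_k$ is a symmetric $q\times q$ matrix and $\mathbf{J}_k$ is diagonal, with $(\mathbf{J}_k)_{ii}$ depending only on $\psi(i)$. Put $h_i=\sum_{k=1}^2(\mathbf{J}_k)_{ii}/d_i(w_k)$ and
\begin{equation}\label{eq:delta}
\delta_0=\sum_{k=1}^2\min_{i\in[p]}\frac{\lambda_{\min}(\bOm_k)\,s_{\psi(i)}}{d_i(w_k)}
-\Big(\max_{i\in[p]}h_i-\min_{i\in[p]}h_i\Big).
\end{equation}

\begin{proposition}\label{prop:gap}
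In a blockmodel satisfying C1, $\cS$ and $\cS^\perp$ are invariant under $\bL$, and
\[
g:=\lambda_{\min}(\bL|_{\cS^\perp})-\lambda_{\max}(\bL|_{\cS})\ge\delta_0 .
\]
If $g>0$, then $g=\lambda_{q+1}-\lambda_q$ and $\bG_q=\bZ(\bZ^\top\bZ)^{-1/2}\mathbf{U}$ for an orthogonal matrix $\mathbf{U}$.
\end{proposition}

\subsection{Estimating community $\psi(\cdot)$}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Put
\[
\rho=\sqrt{\frac{p+\log n}{np^K}} .
\]

\begin{theorem}\label{thm:main}
Let C1 hold and let $B>0$. There is a constant $C$, depending only on $B$, $K$ and $l$, such that for all $n\ge1$ and $p\ge K$, with probability at least $1-(ne^p)^{-B}$,
\begin{equation}\label{eq:L}
\max_{i\in[p]}|\widehat\lambda_i-\lambda_i|\le\|\widehat\bL-\bL\|_2\le C\Big(\rho+\frac1n\Big).
\end{equation}
On the same event, if $0<\delta\le\lambda_{q+1}-\lambda_q$, then for some $q\times q$ orthogonal matrix $\bO_q$,
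\begin{equation}\label{eq:G}
\|\widehat\bG_q-\bG_q\bO_q\|_F\le\frac{\sqrt{8q}\,C}{\delta}\Big(\rho+\frac1n\Big).
\end{equation}
\end{theorem}

The communities are estimated by $k$-means. That is, $\widehat{\mathbf{C}}=(\widehat{\mathbf{c}}_1,\ldots,\widehat{\mathbf{c}}_p)^\top$ is a closest matrix to $\widehat\bG_q$ in Frobenius norm among the $p\times q$ matrices with $q$ distinct rows.

\begin{theorem}\label{thm:exact}
Consider a blockmodel satisfying C1, and let $0<\delta\le g$. Suppose that
\begin{equation}\label{eq:exact}
\frac{\sqrt{32q}\,C}{\delta}\Big(\rho+\frac1n\Big)<\frac1{\sqrt{s_{\max}}}.
\end{equation}
On the event of Theorem \ref{thm:main}, for all $i,j\in[p]$, we have $\widehat{\mathbf{c}}_i=\widehat{\mathbf{c}}_j$ exactly when $\psi(i)=\psi(j)$.
\end{theorem}

By Proposition \ref{prop:gap}, both theorems apply to a blockmodel with $\delta=\delta_0$ whenever $\delta_0>0$.

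\begin{remark}
Theorem 1 of \citet{ZY25} has $\{\log(np)/(np^{K-1})\}^{1/2}$ in place of $\rho$. Under growth conditions on $n$, $p$, $q$ and $\delta$, it gives \eqref{eq:L} as an $O_p$ statement, and \eqref{eq:G} with failure probability less than
\[
8p\big[(np)^{-(B+1)}+\exp\{-Bp^{(K-1)/2}\}\big].
\]
Both statements follow from Theorem \ref{thm:main} applied with $B+1$, because
\[
\rho^2=\frac{1+(\log n)/p}{np^{K-1}}\le\frac{2\log(np)}{np^{K-1}}
\qquad\text{and}\qquad (ne^p)^{-(B+1)}<(np)^{-(B+1)}.
\]
Their Theorem 2 has $24$ where \eqref{eq:exact} has $32$. Enlarging the unspecified constant $C$ by the factor $2/\sqrt3$ gives that form.
\end{remark}

\begin{remark}\label{rem:delta}
\citet{ZY25} introduce $\delta$ as a lower bound for $\lambda_{q+1}-\lambda_q$ and use it as such in their proof. Their displayed formula differs from \eqref{eq:delta} in two places. It has $\lambda_{\min}(\bOm_k)$ outside the minimum, which is equivalent when $\lambda_{\min}(\bOm_k)\ge0$, as their derivation requires. It also ends with $-\max_ih_i-\min_ih_i$.

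The last sign must be changed. Take $K=q=2$, two communities of equal size, and $\alpha_\xi=\beta_\xi=P(X_\xi^0=1)=1/2$ for all $\xi$. Then $\lambda_{\min}(\bOm_k)=0$ and $h_i=-(p-2)/(p-1)$, so the printed formula tends to $2$. With $n=p\to\infty$, the communities would be recovered with probability tending to one. This is impossible, since the law of the data does not depend on $\psi$. In this example $\delta_0=g=0$.
\end{remark}

The proof treats bias and fluctuation separately, which gives a further consequence.

\begin{corollary}\label{cor}
Consider a blockmodel satisfying C1 in which $P(X_\xi^0=1)$ also depends only on the labels in $\xi$, as it does under stationarity. Let $0<\delta\le g$ and $B>0$. There is a constant $C'=C'(B,K,l)$ such that, if $n\delta\ge C'$, then with probability at least $1-(ne^p)^{-B}$,
\[
\|\widehat\bG_q-\bG_q\bO_q\|_F\le C'\sqrt q\,\rho/\delta
\]
for some orthogonal $\bO_q$. On this event, recovery is exact if the right-hand side is less than $1/(2\sqrt{s_{\max}})$.
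\end{corollary}

Note that $s_{\max}\rho^2\le(1+\log n)/n$. For fixed $q$ and $\delta$, a number of snapshots that does not grow with $p$ therefore suffices, whereas \eqref{eq:exact} requires $n$ to be at least of order $\sqrt{s_{\max}}$.

\section*{Appendix}

We quote three standard facts.

\begin{itemize}
\item[(a)] \emph{Azuma's inequality} \citep{Azu67}. If $M$ is a sum of $n$ martingale differences, each at most $1$ in absolute value, then $P(|M|\ge y)\le2e^{-y^2/(2n)}$ for $y>0$.

\item[(b)] \emph{Nets} \citep[Lemmas 5.2 and 5.4]{Ver12}. There is a set $\mathcal{N}$ of at most $9^p$ unit vectors in $\mathbb{R}^p$ such that $\|\bF\|_2\le2\max_{x\in\mathcal{N}}|x^\top\bF x|$ for every symmetric $p\times p$ matrix $\bF$.

\item[(c)] \emph{The Weyl and Davis--Kahan inequalities} \citep[for the latter, see][Theorem 2]{YWS15}. For any symmetric $\bL$ and $\widehat\bL$, with eigenvalues and eigenvectors denoted as in Section 3.1, $\max_i|\widehat\lambda_i-\lambda_i|\le\|\widehat\bL-\bL\|_2$. If $\lambda_{q+1}>\lambda_q$, then some orthogonal $\bO_q$ satisfies
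\[
\|\widehat\bG_q-\bG_q\bO_q\|_F\le\sqrt{8q}\,\|\widehat\bL-\bL\|_2/(\lambda_{q+1}-\lambda_q).
\]
\end{itemize}

The proof of Theorem \ref{thm:main} consists of A.1 and A.3.

\subsection*{A.1 Proof of Proposition \ref{prop:edge}}

Replacing $X_\xi^t$ by $1-X_\xi^t$ exchanges $(\alpha_\xi,\widehat\alpha_\xi)$ with $(\beta_\xi,\widehat\beta_\xi)$, so it suffices to treat $\widehat\alpha_\xi$. Drop the subscript $\xi$, and put $R=\widehat\alpha-\alpha$ and $N=\sum_{t=1}^n(1-X^{t-1})$. The variables
\[
\zeta_t=X^t-E(X^t\mid X^0,\ldots,X^{t-1})=X^t-X^{t-1}+\beta-(\alpha+\beta)(1-X^{t-1})
\]
are martingale differences with $|\zeta_t|\le1$, and so are $(1-X^{t-1})\zeta_t=(1-X^{t-1})(X^t-\alpha)$. Their sums are
\[
M_1:=\sum_{t=1}^n\zeta_t=X^n-X^0+n\beta-(\alpha+\beta)N,\qquad
M_2:=\sum_{t=1}^n(1-X^{t-1})\zeta_t=NR,
\]
where the last equality also holds when $N=0$. Multiplying the first equation by $R$ gives
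\begin{equation}\label{eq:key}
n\beta R=(\alpha+\beta)M_2+R\,(M_1+X^0-X^n).
\end{equation}

Let $V=\max(1,|M_1|,|M_2|)$. Integrating the tail bound (a) gives $EM_k^{2j}\le2(2n)^jj!$ for $k=1,2$ and integers $j\ge1$. Hence $EV^{2j}\le1+4(2n)^jj!\le(10n)^jj!$. Take absolute values in \eqref{eq:key}, using $|R|\le1$ and C1. Then take expectations in \eqref{eq:key}, using $EM_2=0$. We obtain in turn
\[
|R|\le\frac{3V}{ln},\qquad
|ER|\le\frac{2E(|R|V)}{ln}\le\frac{6EV^2}{l^2n^2}\le\frac{60}{l^2n}.
\]
This proves the bias bound, and shows that $E(2R)^{2j}\le(b/n)^jj!$.

Finally, let $R'$ be an independent copy of $R$. Jensen's inequality, the symmetry of $R-R'$ and the convexity of $\cosh$ give
\[
Ee^{u(R-ER)}\le E\cosh\{u(R-R')\}\le E\cosh(2uR)
\le\sum_{j\ge0}\Big(\frac{bu^2}{n}\Big)^j\frac{j!}{(2j)!}\le e^{bu^2/n},
\]
since $(2j)!\ge(j!)^2$. \qed

\subsection*{A.2 Proof of Proposition \ref{prop:gap}}

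With $\bD_k=\bD(w_k)$ and $\mathbf{H}=\diag(h_1,\ldots,h_p)$, we have
\[
\bL=2\bI+\mathbf{H}-\sum_{k=1}^2\bD_k^{-1/2}\bZ\bOm_k\bZ^\top\bD_k^{-1/2}.
\]
The diagonals of $\mathbf{H}$ and $\bD_k^{-1/2}$ are constant on communities, so these matrices preserve $\cS$ and $\cS^\perp$. The sum over $k$ therefore maps into $\cS$ and vanishes on $\cS^\perp$. This proves the invariance, and gives $x^\top\bL x\ge2+\min_ih_i$ for unit vectors $x\in\cS^\perp$. For a unit vector $x\in\cS$ we have $\|\bZ^\top\bD_k^{-1/2}x\|_2^2=\sum_is_{\psi(i)}x_i^2/d_i(w_k)$, and so
\[
x^\top\bL x\le2+\max_ih_i-\sum_{k=1}^2\min_i\frac{\lambda_{\min}(\bOm_k)\,s_{\psi(i)}}{d_i(w_k)}.
\]
Thus $g\ge\delta_0$. If $g>0$, the $q$ smallest eigenvalues of $\bL$ are those on $\cS$. Then $g=\lambda_{q+1}-\lambda_q$, and the columns of $\bG_q$ and of $\bZ(\bZ^\top\bZ)^{-1/2}$ form two orthonormal bases of $\cS$. \qed

\subsection*{A.3 Proof of Theorem \ref{thm:main}}

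We begin with two deterministic lemmas about the linear map
\[
\bF(w)=p^{1-K}\Big\{\bA(w)-\frac1K\bD(w)\Big\}=p^{1-K}\sum_{\xi\in\cE}w_\xi\bQ_\xi,
\qquad \bQ_\xi=\frac{a_\xi a_\xi^\top}{|\xi|}-\frac{\diag(a_\xi)}{K}.
\]
Let $m(w)$ be the vector of scaled degrees $m_i(w)=p^{1-K}d_i(w)$. Since $\bF(w)\mathbf{1}=(1-1/K)\,m(w)$,
\begin{equation}\label{eq:deg}
\|m(w)\|_2\le2\sqrt p\,\|\bF(w)\|_2 .
\end{equation}

\begin{lemma}\label{lem:count}
The entries of $\bF(w)$ are at most $\|w\|_\infty/p$ in absolute value, and hence $\|\bF(w)\|_2\le\|w\|_\infty$. For every unit vector $x$, we have $\sum_\xi(x^\top\bQ_\xi x)^2\le p^{K-2}$.
\end{lemma}

\begin{proof}
The matrix $\bQ_\xi$ is supported on $\xi\times\xi$ and has entries in $[0,1/|\xi|]$, so $\|\bQ_\xi\|_F\le1$. Its diagonal vanishes when $|\xi|=K$. Hence, whether or not $i=j$, the entry $(\bQ_\xi)_{ij}$ can be non-zero only if $\xi$ consists of $\{i,j\}$ and at most $K-2$ further nodes. There are at most $p^{K-2}$ such $\xi$: list the further nodes and pad the list with $i$ to length $K-2$. This proves the first claim. By the Cauchy--Schwarz inequality and the same count,
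\[
\sum_\xi(x^\top\bQ_\xi x)^2\le\sum_\xi\ \sum_{i,j:\,(\bQ_\xi)_{ij}\ne0}x_i^2x_j^2\le p^{K-2}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:norm}
Let $v,w\in[0,1]^{\cE}$ and $0<\kappa\le1$. If all entries of $m(v)$ and $m(w)$ are at least $\kappa$, then $\|\bL(v)-\bL(w)\|_2\le3\kappa^{-2}\|\bF(v-w)\|_2$.
\end{lemma}

\begin{proof}
Put $\bT_w=\diag\{m_i(w)^{-1/2}\}$, define $\bT_v$ likewise, and let $\bDe=\bT_v-\bT_w$. Then $\bL(w)=(1-1/K)\bI-\bT_w\bF(w)\bT_w$, so
\[
\bL(w)-\bL(v)=\bT_v\bF(v-w)\bT_v+\bDe\bF(w)\bT_v+\bT_w\bF(w)\bDe .
\]
By Lemma \ref{lem:count}, each row of $\bF(w)$ has norm at most $p^{-1/2}$. The mean value theorem and \eqref{eq:deg} therefore give
\[
\|\bF(w)\bDe\|_F=\|\bDe\bF(w)\|_F\le\frac{\|\bDe\|_F}{\sqrt p}
\le\frac{\|m(v-w)\|_2}{2\kappa^{3/2}\sqrt p}\le\kappa^{-3/2}\|\bF(v-w)\|_2 .
\]
Since $\|\bT_v\|_2,\|\bT_w\|_2\le\kappa^{-1/2}$, each of the three terms has norm at most $\kappa^{-2}\|\bF(v-w)\|_2$.
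\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
For $k=1,2$, put $\bar w_k=E\widehat w_k$ and $z_k=\widehat w_k-\bar w_k$. The coordinates of each $z_k$ are independent. For a fixed unit vector $x$, the quantity $x^\top\bF(z_k)x$ is a linear combination of them, and its squared coefficients sum to at most $p^{2-2K}p^{K-2}=p^{-K}$ by Lemma \ref{lem:count}. Proposition \ref{prop:edge} gives $E\exp\{u\,x^\top\bF(z_k)x\}\le\exp\{bu^2/(np^K)\}$. By Markov's inequality with $u=\pm np^Ky/(2b)$,
\[
P\big(|x^\top\bF(z_k)x|>y\big)\le2\exp\{-np^Ky^2/(4b)\},\qquad y>0.
\]
Take $y=C_1\rho/2$ with $C_1=4\sqrt{b(B+3)}$, and sum over $k=1,2$ and $x\in\mathcal{N}$. By (b), the event
\begin{equation}\label{eq:event}
\|\bF(z_k)\|_2\le C_1\rho,\qquad k=1,2,
\end{equation}
fails with probability at most $4\cdot9^p(ne^p)^{-(B+3)}\le(ne^p)^{-B}$, as $p\ge2$. The rest of the proof is deterministic and takes place on this event.

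Put $\kappa=lK^{1-K}/4$. Choose $n_0=n_0(B,K,l)$ so that
\[
b/n\le l/2\quad\text{and}\quad 2C_1\sqrt{(1+\log n)/n}\le\kappa\qquad\text{for all }n\ge n_0,
\]
and let $C=\max(2n_0,\,6\kappa^{-2}C_1,\,6\kappa^{-2}b)$. If $n<n_0$, then $\|\widehat\bL-\bL\|_2\le2\le C/n$, because both matrices have their eigenvalues in $[0,2]$.

Now let $n\ge n_0$. By C1 the coordinates of $w_k$ are at least $l$, so by Proposition \ref{prop:edge} those of $\bar w_k$ are at least $l/2$. Each node lies in at least $\binom{p-1}{K-1}\ge(p/K)^{K-1}$ hyperedges. Hence all entries of $m(w_k)$ and $m(\bar w_k)$ are at least $2\kappa$. Those of $m(\widehat w_k)$ are at least $\kappa$, since \eqref{eq:deg}, \eqref{eq:event} and $K\ge2$ give
\[
\|m(z_k)\|_2\le2C_1\sqrt p\,\rho\le2C_1\sqrt{(1+\log n)/n}\le\kappa .
\]
Lemma \ref{lem:norm} thus applies to the pairs $(\widehat w_k,\bar w_k)$ and $(\bar w_k,w_k)$. For the first we use \eqref{eq:event}. For the second, $\|\bF(\bar w_k-w_k)\|_2\le b/n$ by Lemma \ref{lem:count} and Proposition \ref{prop:edge}. With $\bar\bL=\bL(\bar w_1)+\bL(\bar w_2)$, we conclude that
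\begin{equation}\label{eq:split}
\|\widehat\bL-\bar\bL\|_2\le C\rho,\qquad \|\bar\bL-\bL\|_2\le C/n .
\end{equation}
So $\|\widehat\bL-\bL\|_2\le C(\rho+1/n)$ for every $n$, and (c) gives \eqref{eq:L} and \eqref{eq:G}. \qed

\subsection*{A.4 Proof of Theorem \ref{thm:exact}}

Let $\gamma_1,\ldots,\gamma_p$ be the rows of $\bG_q\bO_q$. By Proposition \ref{prop:gap}, $\gamma_i=\gamma_j$ if $\psi(i)=\psi(j)$, and otherwise
\[
\|\gamma_i-\gamma_j\|_2^2=1/s_{\psi(i)}+1/s_{\psi(j)}\ge2/s_{\max}.
\]
In particular $\bG_q\bO_q$ has $q$ distinct rows, so it is no closer to $\widehat\bG_q$ than $\widehat{\mathbf{C}}$ is. The triangle inequality, \eqref{eq:G} and \eqref{eq:exact} give
\[
\|\widehat{\mathbf{C}}-\bG_q\bO_q\|_F\le2\|\widehat\bG_q-\bG_q\bO_q\|_F<1/\sqrt{s_{\max}} .
\]
If $\widehat{\mathbf{c}}_i=\widehat{\mathbf{c}}_j$ with $i\ne j$, then
\[
\|\gamma_i-\gamma_j\|_2^2\le2\|\gamma_i-\widehat{\mathbf{c}}_i\|_2^2+2\|\gamma_j-\widehat{\mathbf{c}}_j\|_2^2<2/s_{\max},
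\]
and so $\psi(i)=\psi(j)$. The estimated partition therefore refines the true one. Both have $q$ classes, so they coincide. \qed

\subsection*{A.5 Proof of Corollary \ref{cor}}

Take $C'=\sqrt{32}\,C$. Since $\delta\le2$, the condition $n\delta\ge C'$ implies $n\ge n_0$ and $C/n\le\delta/4$. Thus \eqref{eq:split} holds on the event \eqref{eq:event}. The law of $\{X_\xi^t\}$ depends only on the labels in $\xi$, so the weights $\bar w_k$ have the block structure. As in A.2, $\bar\bL$ preserves $\cS$ and $\cS^\perp$. Because $\|\bar\bL-\bL\|_2\le\delta/4$, its eigenvalues on $\cS^\perp$ exceed those on $\cS$ by at least $\delta/2$. Its first $q$ eigenvectors therefore span $\cS$ and equal $\bG_q$ up to an orthogonal factor. Applying (c) to $\bar\bL$ and $\widehat\bL$ gives the stated bound, and the argument of A.4 gives exact recovery. \qed

\end{document}
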